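\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathbb W}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\Cb}{{\rm C}^{\infty}_{b}}
\newcommand{\D}{{\rm D}}
\newcommand{\ball}[2]{{\rm B}({#1};{#2})}
\newcommand{\pr}[2]{\langle {#1},{#2}\rangle}

\title{\bf A Necessary and Sufficient Condition for Convex Localization of Vector Optimization Problems, \\ with Application to Exchange Economies}
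\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local programming rests on the convexity of smooth images of small balls, which is usually derived from a modulus of convexity with quadratic growth. Here the exact condition is found. Fix a closed bounded convex localizing set in a Banach space, a closed convex cone whose dual is not contained in a line, and a regular linearization. All $\CII$ mappings with that linearization have closed convex extended images at small scales if, and only if, the support function of the set is uniformly $\CII$ near the linearized Lagrangians. Consequently, Uderzo's localization theorem holds for all regular problems with finitely many objectives and constraints exactly when the dual norm is locally $\CII$ off the origin. This property does not imply uniform convexity. Every infinite-dimensional space with separable dual can be renormed, almost isometrically, so that the convexity principle holds for an open dense set of finite-dimensional linearizations. For exchange economies with $n\ge4$ consumers, the localized utility possibility sets near regular allocations are always closed and convex exactly when the modulus of convexity of the commodity space has quadratic growth. This equivalence is false for two or three consumers.
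\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):}
Primary: 90C29; Secondary: 46B20, 49J53, 52A05, 90C48, 91B15.

\medskip

\noindent{\bf Key words:} Polyak's convexity principle; support function; $\epsilon$-localization; Lagrangian function; duality gap; renorming; exchange economy; utility possibility set.

\section{Introduction}

B.T. Polyak discovered that a $\CII$ mapping between Hilbert spaces sends small balls around a regular point onto convex sets. He deduced that nonconvex programs, once restricted to such balls, enjoy convex duality, and he called the resulting theory local programming (see \cite{Poly01a,Poly01b}). In \cite{Uder13b}, A. Uderzo carried this theory over to vector optimization. He obtained solutions of the localized problems which maximize a Lagrangian function, and applied them to exchange economies with nonconvex preferences and infinitely many commodities. The underlying space is assumed there to have a modulus of convexity with quadratic growth. The question of which geometric property is really responsible for the phenomenon is mentioned and set aside.

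The closest results rest on assumptions of the same kind. The principle was extended to spaces with such a modulus in \cite{BBPP12,Uder13a}, to perturbed convex multifunctions in \cite{Uder15}, and to uniformly or strongly convex sets in \cite{Uder17,Ivan20}. On the negative side, there are counterexamples in the plane with the $p$-norm, $2<p\le\infty$ (see \cite[Example 3.4]{Reis07} and \cite[Remark 3.3]{Uder13a}). The sufficient conditions require the whole localizing set to be uniformly rotund. Yet a problem with finitely many criteria has only a finite-dimensional family of linearized Lagrangians, so one may expect much less to be needed.

The present paper gives a necessary and sufficient condition for each regular linearization with at least two independent multipliers. Convexity at small scales holds for all $\CII$ data with that linearization exactly when the support function of the localizing set has a uniformly Lipschitz derivative near the linearized Lagrangians (Theorem \ref{thm:main}). The Banach spaces are arbitrary, and the localizing set is only required to be closed, bounded and convex. If the condition fails, then convexity is destroyed, along a sequence of radii, by a perturbation vanishing to infinite order at the reference point.

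Three consequences are drawn.

\begin{itemize}
\item For regular problems with finitely many objectives and constraints, the localization theorem of \cite{Uder13b} is valid in a space exactly when the dual norm is locally $\CII$ off the origin (Theorem \ref{thm:finite}). Such a space need not be uniformly convex. In all other spaces of dimension at least two, duality gaps occur with one objective and one constraint.

\item In $c_0$ and in $L^p[0,1]$, $2<p<\infty$, every surjective linearization of rank at least two admits a counterexample. Nevertheless, after an arbitrarily small change of the norm, the convexity principle holds for an open dense set of linearizations with values in $\R^m$, for all $m$. Such a renorming exists in every infinite-dimensional space with separable dual (Theorem \ref{thm:generic}).

\item Quadratic growth of the modulus of the commodity space is necessary and sufficient for all localized utility possibility sets, near regular allocations, to be closed and convex, provided there are at least four consumers. It is not necessary for two or three (Theorem \ref{thm:econ}).
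\end{itemize}

Section \ref{Sect:2} introduces the relevant geometric property, with examples and two lemmas. Section \ref{Sect:3} contains the characterization and its consequences for vector optimization. Section \ref{Sect:4} deals with exchange economies.

\section{Mathematical preliminaries}\label{Sect:2}

All Banach spaces are real, and $\X$ always has dimension at least two. The closed ball with centre $x$ and radius $r$ is $\ball{x}{r}$, and $\B$, $\B^*$ are the unit balls of $\X$, $\X^*$. A mapping is $\CII$ on an open set if it has a Lipschitz Fr\'echet derivative there. The positive dual of a cone $Q$ is $Q^\oplus$, and ${\rm N}(y;C)$ is the normal cone to a convex set $C$ at $y$. The modulus of convexity of $\X$ has {\em quadratic growth} if, for some $c>0$,
$$
 1-\left\|\frac{x+y}{2}\right\|\ge c\|x-y\|^2,\quad\forall x,y\in\B.
$$

Throughout, $S\subseteq\rho\B$ is a nonempty closed convex set, where $\rho>0$. Its support function and the associated optimality gap are
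$$
 \sigma(b)=\sup_{x\in S}\pr{b}{x},\qquad
 \gamma(b;x)=\sigma(b)-\pr{b}{x}\qquad(b\in\X^*,\ x\in S).
$$
For $S=\B$, the function $\sigma$ is the dual norm.

\begin{definition}
The set $S$ is {\em stably exposed} by a nonempty set $M\subseteq\X^*$ if there exist $r,\kappa>0$ such that
\begin{equation}\label{eq:G}
 \gamma(b;x)+\gamma(b;y)\ge\kappa\|x-y\|^2
 \quad\text{whenever } x,y\in S \text{ and }\dist(b,M)<r.
\end{equation}
\end{definition}

This is a uniform version, for linear objectives, of the tilt stability of Poliquin and Rockafellar \cite{PolRoc98}. The next lemma is a local form of the familiar duality between rotundity and smoothness.

\begin{lemma}\label{lem:dual}
The following assertions are equivalent:

\noindent $(i)$ $S$ is stably exposed by $M$;

\noindent $(ii)$ for some $r,\Lambda>0$, the function $\sigma$ has a $\Lambda$-Lipschitz derivative on the open ball of radius $r$ around each point of $M$;

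\noindent $(iii)$ for some $r,\Lambda>0$, one has $\sigma(b+d)+\sigma(b-d)-2\sigma(b)\le\Lambda\|d\|^2$ whenever $\dist(b,M)<r$ and $\|d\|\le r$.
\end{lemma}

\begin{proof}
Assume $(i)$ and let $\dist(b,M)<r$. By \eqref{eq:G}, maximizing sequences for $b$ on $S$ are Cauchy, so $b$ has a unique maximizer $x_b$. Adding \eqref{eq:G} for two such functionals gives
$$
 2\kappa\|x_b-x_{b'}\|^2\le\pr{b-b'}{x_b-x_{b'}}.
$$
Thus $b\mapsto x_b$ is Lipschitz with constant $1/(2\kappa)$. It is the derivative of $\sigma$, because
$0\le\sigma(b')-\sigma(b)-\pr{b'-b}{x_b}\le\pr{b'-b}{x_{b'}-x_b}$.
This proves $(ii)$, which implies $(iii)$ after halving $r$.

Assume $(iii)$, with $\Lambda\ge\rho/r$. For $x,y\in S$,
$$
 \pr{d}{x-y}\le\sigma(b+d)+\sigma(b-d)-\pr{b}{x+y}
 \le\Lambda\|d\|^2+\gamma(b;x)+\gamma(b;y).
$$
Taking $d$ of norm $\|x-y\|/(2\Lambda)$ and norming $x-y$, one gets \eqref{eq:G} with $\kappa=1/(4\Lambda)$.
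\end{proof}

\begin{remark}\label{rem:basic}
(i) If $M$ is compact, a covering argument shows that $(ii)$ holds iff $\sigma$ is $\CII$ near each point of $M$.

(ii) For $S=\B$ one has $\gamma(b;x)+\gamma(b;y)\ge2\|b\|(1-\|x+y\|/2)$, with equality if $b$ norms $x+y$. Hence $\B$ is stably exposed by the whole dual sphere iff the modulus of convexity has quadratic growth. In that case there is $\Lambda>0$ such that
\begin{equation}\label{eq:square}
 \|b+d\|^2+\|b-d\|^2\le2\|b\|^2+\Lambda\|d\|^2,\quad\forall b,d\in\X^*.
\end{equation}
Indeed, for $\|d\|<r\|b\|$ this follows from Lemma \ref{lem:dual}$(ii)$ and homogeneity. Otherwise it follows from the triangle inequality.
\end{remark}

\begin{definition}
The space $\X$ has {\em property} (L) if its dual norm is $\CII$ near every nonzero point of $\X^*$.
\end{definition}

\begin{example}\label{ex:L}
Property (L) does not imply uniform convexity. On $l^2$ put $\Phi(b)=\sum_{k\ge1}b_k^{2k}$, as in the classical smooth renorming of $c_0$ (see \cite[Chapter V]{DGZ93}). Near any point, all coordinates outside a fixed finite set have modulus at most $1/2$. Therefore the convex function $\Phi$ is ${\rm C}^2$. The gauge $\nu$ of $\{\Phi\le1\}$ satisfies $\|b\|_\infty\le\nu(b)\le2\|b\|_\infty$, and it is ${\rm C}^2$ off the origin by the implicit function theorem. Let $\X$ be $l^2$, with the equivalent norm whose dual is
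$$
 \left(\|b\|_2^2+\nu(b)^2\right)^{1/2}.
$$
Then $\X$ has property (L), and $\X^*$ is uniformly convex. On the plane of the coordinates $k$ and $k+1$, the dual norm tends, as $k\to\infty$, to $(s^2+t^2+\max\{s^2,t^2\})^{1/2}$. This limit is not differentiable at $(1,1)$. So $\X^*$ is not uniformly smooth, and $\X$ is not uniformly convex.
\end{example}

\begin{example}\label{ex:nowhere}
The unit balls of $l^p$ and $L^p[0,1]$, for $2<p\le\infty$, and those of $c_0$ and $C[0,1]$, are stably exposed by no functional. In each case the dual is an infinite-dimensional space $L^q(\mu)$ with $1\le q<2$. The elements $b\ne0$ admitting a disjointly supported unit vector $d$ are dense in it. For these,
$$
 \|b+td\|+\|b-td\|-2\|b\|=2(\|b\|^q+|t|^q)^{1/q}-2\|b\|,
$$
which is not $O(t^2)$. The same conclusion holds for $L^1[0,1]$, whose ball has no extreme point.
\end{example}

Counterexamples will be built one scale at a time. Let $\Cb$ be the class of ${\rm C}^\infty$ mappings from $\X$ into a Banach space $\Z$, whose derivatives of each order are bounded on bounded sets. Put
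$$
 |P|_j=\max_{0\le i\le j}\ \sup_{\|x\|\le j}\|\D^iP(x)\|.
$$
Call a property of pairs $(F,\epsilon)$ {\em robust} if, whenever $(F,\epsilon)$ has it, there is $\tau>0$ such that $(F',\epsilon)$ has it for every $F'$ with $\sup_{\epsilon S}\|F'-F\|<\tau$. For a cone $Q\subseteq\Z$, nonconvexity of $\cl(F(\epsilon S)-Q)$ is robust. Indeed, it means that the midpoint of some two points of $F(\epsilon S)-Q$ has positive distance from that set.

\begin{lemma}\label{lem:hump}
Fix $F_0\in\Cb$ and a robust property. Suppose that, for all $j\in\N$ and $\eta>0$, there are $\epsilon\in(0,\eta)$ and $P\in\Cb$ such that $P$ vanishes near $0$, $|P|_j<\eta$, and $(F_0+P,\epsilon)$ has the property. Then there are a sum $F=F_0+\sum_jP_j\in\Cb$ of such perturbations and radii $\epsilon_j\to0$, such that every $(F,\epsilon_j)$ has the property. Moreover, $F-F_0$ and all its derivatives vanish at $0$.
\end{lemma}

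\begin{proof}
Choose $P_j$, $\epsilon_j$ and a tolerance $\tau_j$ for $(F_0+P_j,\epsilon_j)$ inductively. At step $j$, take
$$
 \eta<\min\{1/\rho,\ 2^{-j},\ 2^{-j}\tau_1,\dots,2^{-j}\tau_{j-1}\}
$$
so small that $P_1,\dots,P_{j-1}$ vanish on $\eta\rho\B$. The series converges in every seminorm $|\cdot|_j$, which gives $F\in\Cb$ and the last assertion. On $\epsilon_jS$ one has $F-(F_0+P_j)=\sum_{i>j}P_i$, whose supremum norm is less than $\tau_j$.
\end{proof}

In the sequel, $\chi:\R\longrightarrow[0,1]$ is a fixed ${\rm C}^\infty$ function, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

\section{A characterization of the localization property}\label{Sect:3}

Following \cite{Uder13b}, consider the localized problem
$$
 K\text{-}\max_{x\in\ball{x_0}{\epsilon}}h(x)\quad\text{subject to}\quad g(x)\in C.
 \leqno(\mathcal{VOP}_{x_0,\epsilon})
$$
Here $h$ and $g$ take values in Banach spaces $\W$ and $\Y$, the cone $K\ne\{0\}$ is closed, convex and pointed, $C$ is closed and convex, and $g(x_0)\in C$. A feasible point $\bar x$ is a {\em solution} if no feasible $x$ satisfies $h(x)-h(\bar x)\in K\setminus\{0\}$.

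The behaviour of this problem is governed by the image of the ball under $f=(h,g)$. More generally, let $f$ take values in a Banach space $\Z$, let $Q\subseteq\Z$ be a closed convex cone, and consider the {\em extended image} $f(x_0+\epsilon S)-Q$. The choice $Q=\{0\}$ gives the image itself, while $Q=K\times C$ is natural for conic constraints. For a bounded linear operator $A:\X\longrightarrow\Z$, the set of {\em linearized Lagrangians} is
$$
 M(A,Q)=\{A^*z^*:\ z^*\in Q^\oplus,\ \|z^*\|=1\}.
$$
The linearization $A$ is called {\em regular} if
$$
 \alpha=\inf\{\sigma(a):\ a\in M(A,Q)\}>0.
$$
For $S=\B$, every surjective operator is regular.

\begin{theorem}\label{thm:main}
Let $\X$ and $\Z$ be Banach spaces, let $S\subseteq\X$ be nonempty, closed, bounded and convex, and let $Q\subseteq\Z$ be a closed convex cone. Suppose that $Q^\oplus$ contains two linearly independent functionals and that $A$ is regular. Then the following assertions are equivalent:

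\noindent $(a)$ $S$ is stably exposed by $M(A,Q)$;

\noindent $(b)$ for every $f$ which is $\CII$ near a point $x_0$, with $\D f(x_0)=A$, the set $f(x_0+\epsilon S)-Q$ is closed and convex for all sufficiently small $\epsilon>0$;

\noindent $(c)$ for every $f\in\Cb$ such that $f-A$ vanishes to infinite order at $0$, the set $\cl(f(\epsilon S)-Q)$ is convex for all sufficiently small $\epsilon>0$.

\noindent The implication $(a)\Rightarrow(b)$ holds for every $A$ and every closed convex cone $Q\ne\Z$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Let $r,\kappa$ be as in \eqref{eq:G}, and let $\D f$ be $L$-Lipschitz on an open set $\Omega\ni x_0$. Take any $\epsilon>0$ such that
$$
 x_0+\epsilon S\subseteq\Omega,\qquad\epsilon L\rho<r,\qquad\epsilon L\le\kappa.
$$
Put $F(x)=(f(x_0+\epsilon x)-f(x_0))/\epsilon$. On $S$, the derivative $\D F$ is $\kappa$-Lipschitz and $\|\D F(x)-A\|<r$. Let $z^*\in Q^\oplus$ have norm one, let $x,y\in S$, and put $b=\D F(x)^*z^*$. Then \eqref{eq:G} applies to $b$. Since $\pr{b}{y-x}=\gamma(b;x)-\gamma(b;y)$, it gives
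\begin{equation}\label{eq:key}
 \pr{z^*}{F(y)-F(x)}\le\pr{b}{y-x}+\frac\kappa2\|y-x\|^2
 \le2\gamma(b;x)-\frac\kappa2\|y-x\|^2 .
\end{equation}

It suffices to show that every $w$ in the closed convex hull of $F(S)-Q$ belongs to $F(S)-Q$. Suppose this fails for some $w$. Then the continuous function
$$
 \psi(x)=\dist(F(x)-w,Q)
$$
is positive on $S$. For each $\delta>0$, Ekeland's variational principle \cite{Ekel74} gives $x_\delta\in S$ minimizing $\psi+\delta\|\cdot-x_\delta\|$ on $S$. The continuous convex function
$$
 \tilde\psi(y)=\dist\bigl(F(x_\delta)+\D F(x_\delta)(y-x_\delta)-w,\,Q\bigr)
$$
differs from $\psi(y)$ on $S$ by at most $\kappa\|y-x_\delta\|^2/2$. Taking directional derivatives at $x_\delta$, one sees that $x_\delta$ also minimizes $\tilde\psi+\delta\|\cdot-x_\delta\|$ on $S$.

Every subgradient of $\dist(\cdot,Q)$ at a point $z\notin Q$ has the form $-z^*$, where $z^*\in Q^\oplus$, $\|z^*\|=1$ and $-\pr{z^*}{z}=\dist(z,Q)$. The sum and chain rules of convex analysis therefore give a unit functional $z_\delta^*\in Q^\oplus$ such that, with $b_\delta=\D F(x_\delta)^*z^*_\delta$,
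$$
 \psi(x_\delta)=\pr{z^*_\delta}{w-F(x_\delta)},\qquad
 \pr{b_\delta}{y-x_\delta}\le\delta\|y-x_\delta\|,\quad\forall y\in S.
$$
In particular, $\gamma(b_\delta;x_\delta)\le2\rho\delta$. By the choice of $w$, one has $\pr{z^*_\delta}{w}\le\sup_{y\in S}\pr{z^*_\delta}{F(y)}$. Hence \eqref{eq:key} yields
\begin{equation}\label{eq:small}
 \psi(x_\delta)\le4\rho\delta.
\end{equation}
Since $\pr{z^*_\delta}{w-F(y)}\le\psi(y)$, inequality \eqref{eq:key} also yields
$$
 \frac\kappa2\|y-x_\delta\|^2
 \le4\rho\delta+\pr{z^*_\delta}{F(x_\delta)-w}+\pr{z^*_\delta}{w-F(y)}
 \le4\rho\delta+\psi(y),\quad\forall y\in S.
$$
Taking $y=x_{\delta'}$, one finds $\kappa\|x_{\delta'}-x_\delta\|^2\le8\rho(\delta+\delta')$. So $x_\delta$ converges in $S$ as $\delta\to0$. By \eqref{eq:small}, $\psi$ vanishes at the limit, a contradiction.

\smallskip

$(b)\Rightarrow(c)$ is clear.

\smallskip

$(c)\Rightarrow(a)$. Suppose that $(a)$ fails. Fix $\epsilon>0$ and $j\in\N$. By Lemma \ref{lem:hump}, it is enough to find $P\in\Cb$, vanishing near $0$ and with $|P|_j$ arbitrarily small, such that $\cl((A+P)(\epsilon S)-Q)$ is not convex. Below, $\delta\in(0,1)$ is a small parameter, and no constant depends on it.

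Since \eqref{eq:G} fails for $r=\delta$ and $\kappa=\delta^4$, there are a unit functional $z_1^*\in Q^\oplus$, a functional $b\in\X^*$ and points $x^\pm=\bar x\pm\xi\in S$ such that, with $a=A^*z_1^*$,
\begin{equation}\label{eq:flat}
 \|b-a\|<\delta,\qquad
 2\gamma(b;\bar x)=\gamma(b;x^+)+\gamma(b;x^-)<4\delta^4\|\xi\|^2.
\end{equation}
Fix, once and for all, two independent unit functionals in $Q^\oplus$. There is $\theta\in(0,1)$ such that every line through the origin is at distance at least $\theta$ from one of them. Let $z^*_2$ be one of the two with $\dist(z_2^*,\R z_1^*)\ge\theta$. Then $\|sz_1^*+tz_2^*\|\ge(\theta/2)\max\{|s|,|t|\}$ for all $s,t\in\R$. Consequently there are $\zeta_1,\zeta_2\in\Z$, biorthogonal to $z_1^*,z_2^*$, with norms bounded in terms of $\theta$ alone.

Add to $A^*z_2^*$, with a suitable sign, $\delta$ times a unit functional norming $\xi$. This produces $e\in\X^*$ such that
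$$
 \|e-A^*z_2^*\|\le\delta,\qquad|\pr{e}{\xi}|\ge\delta\|\xi\|.
$$
Define $F=A+P$, where
$$
 P(x)=\chi\!\left(\frac{\pr{a}{x}}{\alpha\epsilon}\right)
 \Bigl[\bigl(\pr{b-a}{x}+\delta\exp(-\pr{e}{x})\bigr)\zeta_1
 +\pr{e-A^*z_2^*}{x}\,\zeta_2\Bigr].
$$
Then $P\in\Cb$ vanishes near $0$, and $|P|_k=O(\delta)$ for each fixed $k$. If $\pr{a}{x}\ge\alpha\epsilon/2$, then
\begin{equation}\label{eq:active}
 \pr{z_1^*}{F(x)}=\pr{b}{x}+\delta\exp(-\pr{e}{x}),\qquad
 \pr{z_2^*}{F(x)}=\pr{e}{x}.
\end{equation}
Note that $\sigma(b)\ge\alpha-\rho\delta$. So, for small $\delta$, all the other points of $\epsilon S$ satisfy
\begin{equation}\label{eq:inactive}
 \pr{z_1^*}{F(x)}\le\alpha\epsilon/2+O(\delta)\le\epsilon\sigma(b).
\end{equation}
It follows that $F(\epsilon S)$ is contained in the closed set
$$
 T=\{w\in\Z:\ \pr{z_1^*}{w}-\delta\exp(-\pr{z_2^*}{w})\le\epsilon\sigma(b)\}.
$$
As $z_1^*,z_2^*\in Q^\oplus$, one has $T-Q\subseteq T$. Thus $T$ contains $\cl(F(\epsilon S)-Q)$.

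By \eqref{eq:flat}, $\pr{a}{x^\pm}\ge\alpha-O(\delta)$, so \eqref{eq:active} applies to $\epsilon x^\pm$. The midpoint $w$ of $F(\epsilon x^+)$ and $F(\epsilon x^-)$ then satisfies $\pr{z_2^*}{w}=\epsilon\pr{e}{\bar x}$. Moreover, for a constant $c>0$ and all small $\delta$,
\begin{align}
 &\pr{z_1^*}{w}-\delta\exp(-\epsilon\pr{e}{\bar x})-\epsilon\sigma(b)\notag\\
 &\qquad=\delta\exp(-\epsilon\pr{e}{\bar x})\bigl(\cosh(\epsilon\pr{e}{\xi})-1\bigr)
 -\epsilon\gamma(b;\bar x)\notag\\
 &\qquad\ge(c\epsilon^2\delta^3-2\epsilon\delta^4)\|\xi\|^2>0.\label{eq:mid}
\end{align}
Hence $w\notin T$, and $\cl(F(\epsilon S)-Q)$ is not convex.
\end{proof}

\begin{remark}
(i) By Remark \ref{rem:basic}(ii), the convexity principle of \cite{Poly01a,Uder13a} is a special case of $(a)\Rightarrow(b)$. The proof in \cite{Uder13a} corrects a midpoint inside a small ball contained in the localizing set. No such ball need exist under $(a)$, since $S$ may have flat faces or empty interior.

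(ii) In the spaces of Example \ref{ex:nowhere}, with $S=\B$ and $Q=\{0\}$, assertion $(c)$ fails for {\em every} surjective $A$ of rank at least two.
\end{remark}

\begin{example}
The criterion is informative in finite dimensions too. Let $\X$ consist of the real $k\times l$ matrices, $k\ge l\ge2$, with the operator norm, which is not strictly convex. The dual norm ${\rm tr}\,(b^{\rm T}b)^{1/2}$ is analytic at matrices of rank $l$, and nondifferentiable at all others. Take $S=\B$, $Q=\{0\}$ and $A$ onto $\R^m$, $m\ge2$. Then $(b)$ holds iff every nontrivial linear combination of the $m$ gradients has rank $l$. This is the generic situation when $m\le k-l+1$, the codimension of the rank deficient matrices. For $k=l$, such gradients exist iff $m$ does not exceed the Radon--Hurwitz number of $k$ (see \cite{ALP65}).
\end{example}

One can now identify the spaces in which \cite[Theorem 3.1]{Uder13b} holds for finitely many objectives and constraints.

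\begin{theorem}\label{thm:finite}
For a Banach space $\X$ of dimension at least two, the following assertions are equivalent:

\noindent $(a)$ $\X$ has property {\rm (L)};

\noindent $(b)$ for every $m$ and every $\R^m$-valued $f$, which is $\CII$ near $x_0$ with $\D f(x_0)$ onto, the set $f(\ball{x_0}{\epsilon})$ is compact and convex for all small $\epsilon$;

\noindent $(c)$ for every such $f$ with $m=2$, the closure of $f(\ball{x_0}{\epsilon})$ is convex for all small $\epsilon$;

\noindent $(d)$ whenever $\W$ and $\Y$ are finite-dimensional, $h,g$ are $\CII$ near $x_0$ and $\D(h,g)(x_0)$ is onto, the following holds for all small $\epsilon$. Problem $(\mathcal{VOP}_{x_0,\epsilon})$ has solutions, and each solution $x_\epsilon$ lies on $\bd\ball{x_0}{\epsilon}$ and maximizes over $\ball{x_0}{\epsilon}$ a Lagrangian
$$
 \pr{w^*}{h(\cdot)}+\pr{y^*}{g(\cdot)},\qquad
 w^*\in K^\oplus\setminus\{0\},\quad-y^*\in{\rm N}(g(x_\epsilon);C).
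$$
If {\rm (L)} fails, there is a problem with one objective and one inequality constraint, with $\Cb$ data and $\D(h,g)(x_0)$ onto, whose localizations have a positive duality gap along a sequence of radii tending to zero.
\end{theorem}

\begin{proof}
For $A$ onto $\R^m$, the set $M(A,\{0\})$ is compact and does not contain $0$. Every nonzero functional belongs to such a set with $m=2$. So $(a)$, $(b)$ and $(c)$ are equivalent by Theorem \ref{thm:main} and Remark \ref{rem:basic}(i).

The implication $(b)\Rightarrow(d)$ follows the separation argument of \cite{Uder13b}. For small $\epsilon$, the set $I=(h,g)(\ball{x_0}{\epsilon})$ is compact and convex. Since $(h,g)$ is a submersion near $x_0$, it maps the interior of the ball into $\inte I$. Some linear functional on $\W$ is positive on $K\setminus\{0\}$, and maximizing it over $I\cap(\W\times C)$ gives a solution.

Let $x_\epsilon$ be any solution. Then $(h(x_\epsilon)+K)\times C$ does not meet $\inte I$, for a common point could be improved along a nonzero vector of $K$. Therefore $x_\epsilon\in\bd\ball{x_0}{\epsilon}$, and there is $(w^*,y^*)\ne0$ such that
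$$
 \pr{w^*}{h(x)}+\pr{y^*}{g(x)}\le\pr{w^*}{h(x_\epsilon)+k}+\pr{y^*}{y}
$$
for all $x\in\ball{x_0}{\epsilon}$, $k\in K$ and $y\in C$. This gives $w^*\in K^\oplus$, the normal cone condition, and the maximality of $x_\epsilon$. If $w^*=0$, the choice $y=g(x_0)$ contradicts $(h,g)(x_0)\in\inte I$.

It remains to prove the last assertion, which gives $(d)\Rightarrow(a)$. If (L) fails, there is a unit functional $a$ which does not stably expose $\B$. For every $\delta$, choose $b$ and $x^\pm=\bar x\pm\xi\in\B$ as in \eqref{eq:flat}. Then $\pr{a}{\bar x}\to1$ as $\delta\to0$. Take a functional independent of $a$, pass to a sequence $\delta\to0$ along which its value at $\bar x$ converges, and subtract a suitable multiple of $a$. This gives $e_0$, independent of $a$, with $\pr{e_0}{\bar x}\to0$.

Fix $\epsilon$ and $j$, and perform the construction in the proof of Theorem \ref{thm:main}. Use $A=(a,e_0)$, the coordinate functionals of $\R^2$ as $z_1^*,z_2^*$, and $1$ in place of $\alpha$. Write the resulting mapping as $F=(h,\tilde g)$. For $0<\lambda<\delta$, put
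$$
 g(x)=\tilde g(x)+(\lambda-\epsilon\pr{e}{\bar x})\,\chi(\pr{a}{x}/\epsilon).
$$
The perturbation $(h,g)-A$ vanishes near $0$, and it tends to zero in $|\cdot|_j$ along the chosen sequence. By \eqref{eq:active} and \eqref{eq:inactive}, every $x\in\epsilon\B$ with $g(x)\ge-\lambda$ satisfies
$$
 h(x)\le\epsilon\|b\|+\delta\exp(2\lambda-\epsilon\pr{e}{\bar x}).
$$
Thus, by \eqref{eq:mid}, for sufficiently small $\lambda$ one has
\begin{equation}\label{eq:gap}
\begin{aligned}
 \tfrac12\bigl(g(\epsilon x^+)+g(\epsilon x^-)\bigr)&>0,\\
 \tfrac12\bigl(h(\epsilon x^+)+h(\epsilon x^-)\bigr)&>
 \sup\{h(x):\ x\in\epsilon\B,\ g(x)\ge-\lambda\}.
\end{aligned}
\end{equation}
The existence of $x^\pm\in\B$ and $\lambda>0$ satisfying \eqref{eq:gap} is a robust property. Lemma \ref{lem:hump} gives a single pair $(h,g)$ having it along a sequence of radii, with $g(0)=0$ and $\D(h,g)(0)=A$. At those radii,
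$$
 \inf_{y^*\ge0}\ \sup_{x\in\epsilon\B}\bigl(h(x)+y^*g(x)\bigr)>
 \sup\{h(x):\ x\in\epsilon\B,\ g(x)\ge0\}.
$$
This excludes the multipliers in $(d)$ for $K=C=[0,\infty)$.
\end{proof}

\begin{remark}
By Example \ref{ex:L}, these assertions can hold without uniform convexity. They do restrict the isomorphic type of $\X$. Under (L) every functional attains its norm, so $\X$ is reflexive by James' theorem. Moreover, a space not containing $c_0$, whose norm is locally $\CII$ off the origin, has an equivalent norm with modulus of smoothness of power type two (see \cite{FWZ83} and \cite[Section V.3]{DGZ93}). This applies to $\X^*$, so $\X$ has cotype two. In particular, no equivalent norm on $c_0$ or on $L^p[0,1]$, $p>2$, has property (L).
\end{remark}

This obstruction disappears if one discards a nowhere dense set of linearizations. The renorming below adapts the known construction of smooth norms depending locally on finitely many coordinates (see \cite{Haje95}).

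\begin{theorem}\label{thm:generic}
Let $\X$ be an infinite-dimensional Banach space with separable dual, and let $\lambda\in(0,1)$. There is a norm $\|\cdot\|'$, with $\lambda\|x\|\le\|x\|'\le\|x\|$, having the following property. For every $m$, there is an open dense set $\mathcal O_m$ of operators from $\X$ to $\R^m$, in the operator norm, such that each $f$ which is $\CII$ near $x_0$, with $\D f(x_0)\in\mathcal O_m$, maps all sufficiently small closed $\|\cdot\|'$-balls centred at $x_0$ onto compact convex sets.
\end{theorem}

\begin{proof}
Choose finite-dimensional subspaces $E_1\subseteq E_2\subseteq\dots$ of $\X^*$ with dense union $E$, and numbers $\lambda=r_1<s_1<r_2<s_2<\dots<1$. By compactness, there are finite sets $N_j\subseteq\B$ such that
$$
 \max_{x\in N_j}|\pr{b}{x}|\ge\frac{s_j}{r_{j+1}}\|b\|,\quad\forall b\in E_j.
$$
Let $\phi_j$ be an even convex ${\rm C}^\infty$ function, vanishing on $[-r_j,r_j]$, with $\phi_j(s_j)>1$. Put
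$$
 \Phi(b)=\sum_j\sum_{x\in N_j}\phi_j(\pr{b}{x}),\qquad
 V=\{b\in\B^*:\ \Phi(b)\le1\}.
$$
The set $V$ is convex, symmetric and weak$^*$ closed, and $\lambda\B^*\subseteq V\subseteq\B^*$. Hence it is the dual ball of a norm $\|\cdot\|'$ satisfying the required inequalities.

Let $a\in E_j\cap\bd V$. Then $|\pr{a}{x}|<s_j$ for all $x\in N_j$, so $\|a\|<r_{j+1}$. On the open ball of radius $r_{j+1}$, only the terms of index at most $j$ contribute to $\Phi$. Thus $\Phi$ is ${\rm C}^\infty$ near $a$, and $\Phi(a)=1$. By convexity, $\D\Phi(a)a\ge1$. The implicit function theorem, applied to $\Phi(b/t)=1$, shows that the gauge of $V$ is ${\rm C}^\infty$ near $a$.

By homogeneity, the new dual norm is ${\rm C}^\infty$ on an open set $G\supseteq E\setminus\{0\}$. Let $\mathcal O_m$ consist of the operators $A$ with $M(A,\{0\})\subseteq G$. It is open, because the unit sphere of $\R^m$ is compact. It is dense, because it contains every surjective operator with components in $E$. Remark \ref{rem:basic}(i) and Theorem \ref{thm:main} complete the proof.
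\end{proof}

The operators in $\mathcal O_m$ are onto, since $0\notin G$. So the separation argument above also gives the conclusion of Theorem \ref{thm:finite}$(d)$ for the new balls, whenever $\D(h,g)(x_0)\in\mathcal O_m$.

\section{An application to welfare economics}\label{Sect:4}

\subsection{The economic model}

Consider the exchange economy of \cite[Section 4]{Uder13b}, with $n\ge2$ consumers, commodity space $\X$ and exact market clearing. Let ${\bf x}_0=(x_{0,1},\dots,x_{0,n})$ be a feasible allocation. Each $x_{0,i}$ is interior to the consumption set of consumer $i$, whose utility function $u_i$ is $\CII$ near that point. No concavity is assumed.

The allocation is {\em regular} if the derivative at ${\bf x}_0$ of
${\bf x}\mapsto\bigl((u_i(x_i))_i,\sum_ix_i\bigr)$ is onto. Put $a_i=\D u_i(x_{0,i})$. Regularity means that $\mu_1a_1=\dots=\mu_na_n$ holds only for $\mu=0$. Equivalently, the $a_i$ are nonzero and not all parallel.

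As in \cite{Uder13b}, allocations are localized in the $2$-norm of $\X^n$. The admissible net trades then form the set $\epsilon S_n$, where
$$
 S_n=\Bigl\{{\bf z}\in\X^n:\ \sum_iz_i=0,\ \sum_i\|z_i\|^2\le1\Bigr\}.
$$
By the Hahn--Banach theorem, the support function of $S_n$ is
\begin{equation}\label{eq:support}
 \sigma({\bf b})=\min_{p\in\X^*}\Bigl(\sum_i\|b_i-p\|^2\Bigr)^{1/2}.
\end{equation}
The {\em localized utility possibility set} is
$$
 U_\epsilon=\bigl\{(u_i(x_{0,i}+z_i))_i:\ {\bf z}\in\epsilon S_n\bigr\}-\R^n_+.
$$
If $U_\epsilon$ is closed, the localized economy has Pareto optimal allocations. If it is convex, each of them maximizes a nontrivial nonnegative combination of the utilities.

\begin{definition}
The space $\X$ has {\em property} $({\rm W}_n)$ if, for every such economy with $n$ consumers and every regular feasible allocation, $U_\epsilon$ is closed and convex for all sufficiently small $\epsilon$.
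\end{definition}

Like Lagrangian maximality, this property refers to the utility functions, and not only to the preferences that they represent.

\subsection{The number of consumers}

\begin{theorem}\label{thm:econ}
Let $\X$ be a Banach space of dimension at least two.

\noindent $(i)$ Property $({\rm W}_2)$ is equivalent to property {\rm (L)}.

\noindent $(ii)$ If $\X$ has property {\rm (L)} and $\X^*$ is uniformly convex, then $({\rm W}_3)$ holds.

\noindent $(iii)$ For each $n\ge4$, property $({\rm W}_n)$ holds iff the modulus of convexity of $\X$ has quadratic growth.

\noindent In particular, the space of Example \ref{ex:L} has $({\rm W}_n)$ exactly for $n=2,3$.
\end{theorem}

\begin{proof}
After translations, one may assume that $x_{0,i}=0$ for all $i$.

\smallskip

$(i)$ One has $S_2=\{(y,-y):\ \|y\|\le1/\sqrt2\}$. Every $\R^2$-valued mapping can be written as $y\mapsto(u_1(y),u_2(-y))$. The allocation is regular iff the derivative $A=(a_1,-a_2)$ is onto. The compact set $M(A,\R^2_+)$ then omits $0$ and contains $a_1$, which can be any nonzero functional. So Theorem \ref{thm:main} gives the assertion.

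\smallskip

{\em Proof of $(ii)$ and of sufficiency in $(iii)$.}
Apply Theorem \ref{thm:main} in $\X^n$, with $S=S_n$ and $Q=\R^n_+$. The linearized Lagrangians $(\mu_ia_i)_i$ form a compact set $M$, on which $\sigma>0$ by regularity. It is enough to show that
\begin{equation}\label{eq:sq2}
 \sigma({\bf b}+{\bf d})^2+\sigma({\bf b}-{\bf d})^2\le2\sigma({\bf b})^2+\Lambda\|{\bf d}\|^2
\end{equation}
for ${\bf b}$ near any given point of $M$ and for small ${\bf d}$. Indeed, \eqref{eq:sq2} implies
$$
 \sigma({\bf b}+{\bf d})+\sigma({\bf b}-{\bf d})\le2\sigma({\bf b})+\frac{\Lambda\|{\bf d}\|^2}{2\sigma({\bf b})},
$$
so that Lemma \ref{lem:dual} and Remark \ref{rem:basic}(i) apply. Under quadratic growth, \eqref{eq:sq2} follows by summing \eqref{eq:square} at the points $b_i-p$, with $p$ optimal in \eqref{eq:support}.

Under the hypotheses of $(ii)$, the minimizer $p({\bf b})$ in \eqref{eq:support} is unique and continuous in ${\bf b}$. Indeed, it is given by the metric projection onto a closed subspace of a uniformly convex space. Put $\beta_i=b_i-p({\bf b})$. At a point of $M$, at least two of the $\beta_i$ are nonzero. They cannot all vanish, and if only $\beta_1$ were nonzero, adding $\beta_1/3$ to $p$ would decrease the sum in \eqref{eq:support}. Say $\beta_1,\beta_2\ne0$. Testing \eqref{eq:support} with $p({\bf b})\pm d_3$ gives
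$$
 \sigma({\bf b}\pm{\bf d})^2\le\|\beta_1\pm(d_1-d_3)\|^2+\|\beta_2\pm(d_2-d_3)\|^2+\|\beta_3\|^2.
$$
Property (L) and the continuity of $\beta_1,\beta_2$ now yield \eqref{eq:sq2} near the given point.

\smallskip

{\em Proof of necessity in $(iii)$.}
Assume $({\rm W}_n)$. Given $a\ne0$, take $p$ independent of $a$, and consider the linear utilities $p+a,\ p-a,\ p,\dots,p$. Their sum on $\epsilon S_n$ is $\pr{a}{z_1-z_2}$, with supremum $\sqrt2\epsilon\|a\|$. This supremum is attained, because $U_\epsilon$ is closed. Since $\|z_1-z_2\|\le\sqrt2\epsilon$, the functional $a$ attains its norm. By James' theorem, $\X$ is reflexive.

The norm of a reflexive space is Fr\'echet differentiable at some unit vector $v$. Let $v^*$ be its derivative there. By \v Smulyan's lemma, unit functionals norming $x$ tend to $v^*$ as $x\to v$ (for both facts, see \cite{DGZ93}).

Suppose that quadratic growth fails. Then there are $\bar x_k\pm\xi_k\in\B$ with $1-\|\bar x_k\|<\|\xi_k\|^2/k$. The vectors $\sqrt k\,\xi_k/\|\xi_k\|$ are unbounded. By the uniform boundedness principle, the functionals bounded on them form a proper subspace of $\X^*$. Fix $p$ outside both this subspace and $\R v^*$. Then, for every $\eta>0$, there are $\bar x,\xi$ such that
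\begin{equation}\label{eq:pflat}
 \bar x\pm\xi\in\B,\qquad1-\|\bar x\|<\eta\pr{p}{\xi}^2.
\end{equation}

Since $n\ge4$, there are nonzero numbers $s_3,\dots,s_n$ with $\sum s_i=0$ and $\sum s_i^2=1$. Put $a_1=a_2=p$ and $a_i=p+s_iv^*$ for $i\ge3$. Start from the utilities
$$
 F_0({\bf z})=\bigl(\exp\pr{p}{z_1},\ \pr{p}{z_2},\ \pr{a_3}{z_3},\dots,\pr{a_n}{z_n}\bigr),
$$
for which the origin is regular. Only the last $n-2$ of them will be perturbed.

Fix $t>0$ and $j\in\N$. For a small $\tau>0$ and a pair $\bar x\pm\xi\in\B$, define the net trades ${\bf z}^\pm$ by
$$
 z_1^\pm=\tau(\bar x\pm\xi),\quad z_2^\pm=\tau(\bar x\mp\xi),\quad
 z_3=s_3v-2\tau\bar x,\quad z_i=s_iv\quad(i\ge4).
$$
Let $x^*$ be a unit functional norming $\bar x$, and put $\beta_1=\beta_2=\tau x^*$. For $i\ge3$, choose $\beta_i$ with $\|\beta_i\|=\|z_i\|$ and $\pr{\beta_i}{z_i}=\|z_i\|^2$. Put
$$
 R^2=\sum_{i=1}^n\|\beta_i\|^2,\qquad b_i=p-\tau x^*+\beta_i.
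$$
Then ${\bf z}^\pm\in RS_n$ and $b_1=b_2=p$. As $\tau\to0$, one has $R\to1$ and $b_i\to a_i$, uniformly with respect to the pair. Since $b_i-\beta_i$ does not depend on $i$,
\begin{equation}\label{eq:lin}
 \sum_i\pr{b_i}{y_i}\le R^2\quad\forall{\bf y}\in RS_n,\qquad
 \sum_i\pr{b_i}{z_i^\pm}=R^2-2\tau^2(1-\|\bar x\|).
\end{equation}

Let $F=F_0+P$ be obtained by replacing the $i$-th utility, for $i\ge3$, with
$$
 u_i(x)=\pr{a_i}{x}+\chi\!\left(\frac{\pr{v^*}{x}}{s_it}\right)\pr{b_i-a_i}{x}.
$$
The perturbation $P$ vanishes near $0$, and $|P|_j\to0$ as $\tau\to0$. For small $\tau$, uniformly with respect to the pair, one has
\begin{equation}\label{eq:upper}
 \pr{p}{ty_1}+\pr{p}{ty_2}+\sum_{i\ge3}u_i(ty_i)\le tR^2,\quad\forall{\bf y}\in RS_n.
\end{equation}
If all the cutoff factors equal $1$, this follows from \eqref{eq:lin}. Otherwise, put $\theta_i=\pr{v^*}{y_i}$. Then $\theta_l/s_l<1/2$ for some $l\ge3$, and therefore
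$$
 \sum_{i=1}^n\pr{a_i}{y_i}=\sum_{i\ge3}s_i\theta_i
 =\frac12\Bigl(1+\sum_{i\ge3}\theta_i^2-\sum_{i\ge3}(\theta_i-s_i)^2\Bigr)
 \le\frac{1+R^2}{2}-\frac{s_l^2}{8}.
$$
This gives \eqref{eq:upper}, because $R\to1$ and $b_i\to a_i$.

Fix such a $\tau$. By \eqref{eq:upper}, $F(tRS_n)-\R^n_+$ is contained in the closed set
$$
 T=\Bigl\{w\in\R^n:\ w_1\le\exp\Bigl(tR^2-\sum_{i\ge2}w_i\Bigr)\Bigr\}.
$$
For small $\tau$, the cutoff factors equal $1$ at $t{\bf z}^\pm$. So, by \eqref{eq:lin}, the midpoint $w$ of $F(t{\bf z}^+)$ and $F(t{\bf z}^-)$ satisfies
$$
 \log w_1+\sum_{i\ge2}w_i-tR^2=\log\cosh(t\tau\pr{p}{\xi})-2t\tau^2(1-\|\bar x\|).
$$
On bounded intervals, $\log\cosh s$ dominates a positive multiple of $s^2$. Choosing the pair as in \eqref{eq:pflat}, with $\eta$ small enough, makes the right-hand side positive. Thus $w\notin T$, and $\cl(F(tRS_n)-\R^n_+)$ is not convex.

Both $tR$ and $|P|_j$ can be made arbitrarily small, so Lemma \ref{lem:hump} applies. The $i$-th component of the resulting mapping depends on $z_i$ alone, and has derivative $a_i$ at the origin. These components are the utilities of an economy contradicting $({\rm W}_n)$.
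\end{proof}

The proof shows where the number four comes from. Two consumers can carry almost all the trade, while two others exchange along a nearly flat part of the sphere, situated in an arbitrary direction.

\subsection{Supporting prices}

For two consumers, the criterion also yields decentralization by prices, with no global assumption on the commodity space.

\begin{proposition}
Let $n=2$, and let ${\bf x}_0$ be a regular feasible allocation. Suppose that the dual norm is $\CII$ near every point of the segment $[a_1,-a_2]$. Then, for all small $\epsilon$, the localized economy has Pareto optimal allocations. For each of them, say ${\bf x}_\epsilon$, there are $\mu\in\R^2_+\setminus\{0\}$ and $p\in\X^*\setminus\{0\}$ such that
$$
 x_{\epsilon,i}\ \text{ maximizes }\ \mu_iu_i-\pr{p}{\cdot}\ \text{ over }\ \ball{x_{0,i}}{\epsilon/\sqrt2},\qquad i=1,2.
$$
In particular, if $\mu_i>0$, then $x_{\epsilon,i}$ is optimal for consumer $i$ among the bundles in that ball costing at most $\pr{p}{x_{\epsilon,i}}$.
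\end{proposition}

\begin{proof}
By homogeneity and Remark \ref{rem:basic}(i), $\B$ is stably exposed by $M=M((a_1,-a_2),\R^2_+)$. Theorem \ref{thm:main} shows that $U_\epsilon$ is closed and convex for small $\epsilon$. So Pareto optimal allocations exist, and each of them, written as $(x_{0,1}+y,x_{0,2}-y)$, maximizes $\mu_1u_1+\mu_2u_2$ for a unit vector $\mu\in\R^2_+$. Put
$$
 \eta=\epsilon/\sqrt2,\qquad b_i=\mu_i\D u_i(x_{\epsilon,i}),\qquad b=b_1-b_2,\qquad p=(b_1+b_2)/2.
$$
For small $\epsilon$ the two derivatives are independent, so $p\ne0$. By first-order optimality, $y$ maximizes $b$ over $\eta\B$. Since $\dist(b,M)=O(\epsilon)$, inequality \eqref{eq:G} gives
$$
 \pr{b}{y'-y}\le-\frac\kappa\eta\|y'-y\|^2,\quad\forall y'\in\eta\B.
$$
Let $L$ be a Lipschitz constant of $\D u_1$ and $\D u_2$. Replacing $y$ with $y'$ changes the value of $\mu_iu_i-\pr{p}{\cdot}$, for either consumer, by at most
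$$
 \frac12\pr{b}{y'-y}+\frac L2\|y'-y\|^2.
$$
This is nonpositive as soon as $L\eta\le\kappa$.
\end{proof}

The proposition applies at every regular allocation when $\X$ has property (L). After the renorming of Theorem \ref{thm:generic}, it applies to an open dense set of pairs of marginal utilities in $c_0$ and in $L^p[0,1]$, $2<p<\infty$. These commodity spaces do not satisfy the quadratic growth assumption of \cite{Uder13b} under any equivalent norm.

\end{document}
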